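# Linear Layers Extrapolate by Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear layers placed before a ReLU layer leave the expressivity of a network unchanged, but they alter which interpolant has the smallest weights. Ongie and Willett suggested that this may improve predictions away from the training support. We prove that it can, and we determine when it does for two families of low-dimensional supports. On the first family, minimum-cost interpolation over networks of unlimited width is a matrix completion problem at every depth. A two-layer network fills the unobserved weights with zeros, while a network with one added linear layer recovers the target on all of $\mathbb R^d$ exactly when nuclear norm completion succeeds. For single-index targets we solve the three-layer problem in closed form, both on this family and for finite training sets on orthogonal rays. The criterion for exact extrapolation is a weighted form of Hall's marriage condition. On the first family, every further layer solves new instances, and the worst-case depth needed is logarithmic in the inverse of the smallest target weight. In one example, three layers have zero error on the bounding box of the data, while two layers are asymptotically no better than a constant.

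## 1 Introduction

When training inputs occupy a small part of the input space, the labels say nothing directly about the rest of it. What a network predicts there is decided by its inductive bias. For training with weight decay, this bias is described by the *representation cost*, the least sum of squared weights that realizes a given function.

Ongie and Willett (2022) studied this cost for networks with $L-1$ linear layers followed by a ReLU layer. All depths express the same functions, so any difference between their interpolants is caused by depth alone. For data on two rays, they compared two candidate interpolants and found that a linear layer often prefers the one with aligned units. They proposed that such alignment might help out of distribution. This leaves the question:

**When does adding linear layers make the minimum-cost interpolant correct away from the training support?**

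We answer it when different input directions are explored in different parts of the training set. Say that a feature *sees* a unit of the target network if the feature varies at a place where that unit switches on. Each such pair reveals one entry of the target's weight matrix. The other entries have to be inferred, and depth decides how.

The answer is most explicit for a single-index target $f_*(x)=\sum_k c_k[v^\top x-t_k]_+$, normalized so that $\sum_j v_j^2=\sum_k|c_k|=1$. For the designs of §4, the minimum-cost interpolant equals $f_*$ on all of $\mathbb R^d$ under the following conditions.

| Depth | Condition for exact extrapolation |
|---|---|
| $L=2$ | If and only if every feature sees every unit |
| $L=3$ | If and only if every set $J$ of features sees units of total mass at least $\sum_{j\in J}v_j^2$ |
| Large $L$ (window designs) | If every feature sees at least one unit |

Here the mass of unit $k$ is $|c_k|$. For targets of any rank, we show that the three-layer criterion is the success of nuclear norm completion. All these statements concern global minimizers over networks of arbitrary width. We do not assume that a competing network uses the units of the target.

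### 1.1 Related work

Ongie and Willett (2022) showed that minimum-cost interpolants are constant in directions orthogonal to the span of the data. This holds at every depth, and it gives no information for our supports, which span $\mathbb R^d$. The closest later work is Parkinson et al. (2023). They bound the singular values of the gradient covariance of minimum-cost interpolants, and they report out-of-distribution gains in experiments. Their bounds do not identify the interpolant. We know of no earlier proof that a linear layer turns incorrect extrapolation into exact extrapolation.

For two-layer networks, Savarese et al. (2019) and Ongie et al. (2020) express the cost through second derivatives. We use their idea of bounding the cost from below by changes of slope. Zeno et al. (2023) find minimum-cost two-layer denoisers for data on rays, and Ardeshir et al. (2023) show that the two-layer minimizer for a single-index target need not be single-index. Xu et al. (2021) study extrapolation in the kernel regime. Mousavi-Hosseini et al. (2023) and Chen et al. (2023) recover index subspaces from continuous input distributions with independent nuisance directions.

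Nuclear norm completion from random entries was analyzed by Candès and Recht (2009), and we apply a theorem of Chen (2015). A rank-one matrix with nonzero entries is determined by a connected pattern of entries (Király et al., 2015), although norm minimization can fail to find it (Cosse and Demanet, 2021; see also Razin and Cohen, 2020). Simchowitz et al. (2023) relate distribution shift to matrix completion for bilinear predictors. In our setting the predictor is a ReLU network, and the matrix being completed is a hidden weight matrix whose rows are not given in advance.

### 1.2 Notation

We write $|u|$ for the Euclidean norm, $e_j$ for the standard basis vectors, $P_T$ for the orthogonal projector onto $T$, and $D_a$ for the diagonal matrix with diagonal $a$. The Schatten-$p$ (quasi-)norm is $\|A\|_p$, so that $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. The rows of a matrix $M$ are $m_k$, and $[t]_+=\max\{t,0\}$.

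## 2 Definitions

A depth-$L$ network and its cost are
$$
h_\theta(x)=a^\top[W_{L-1}\cdots W_1x+b]_++c_0,\qquad
C_L(\theta)=\frac1L\Big(|a|^2+\sum_{l=1}^{L-1}\|W_l\|_2^2\Big).
$$
The widths are finite but arbitrary. The representation cost is $R_L(f)=\inf\{C_L(\theta):h_\theta=f\}$. Throughout, we put
$$
\rho_L=R_L^{L/2},\qquad p=\frac{2}{L-2}\in(0,\infty].
$$
The following lemma is a variant of Lemma 3.2 of Ongie and Willett (2022).

**Lemma 2.1.** *The quantity $\rho_L(f)$ is the infimum of $\|A\|_p\sum_i|a_i||u_i|$ over all representations $f(x)=\sum_i a_i[u_i^\top Ax+b_i]_++c_0$ with $A\in\mathbb R^{d\times d}$.*

The corresponding cost of a matrix $M\in\mathbb R^{K\times d}$ is
$$
\varphi_L(M)=\min\Big\{\|A\|_p\sum_k|u_k| \;:\; m_k=A^\top u_k\text{ for all }k\Big\}.
$$
Monotonicity of Schatten norms gives
$$
\sum_k|m_k|=\varphi_2(M)\le\varphi_3(M)\le\varphi_4(M)\le\cdots. \tag{1}
$$
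These are equalities if $M$ has rank one, and they are all strict if $M$ has larger rank.

The labels come from a target network
$$
f_*(x)=\sum_{k=1}^Kc_k[\ell_k(x)]_+,\qquad \ell_k(x)=w_k^\top x+b_k,\qquad c_k\ne0 .
$$
Let $M_*$ be the matrix with rows $c_kw_k$. Given a training set $X\subset\mathbb R^d$, finite or infinite, we study
$$
\min_f R_L(f)\quad\text{s.t.}\quad f=f_*\text{ on }X. \tag{2}
$$
We say that **depth $L$ extrapolates** if $f_*$, as a function on $\mathbb R^d$, is the only solution of (2). This property persists when $X$ is enlarged.

## 3 Simplifying the Interpolation Problem

Here we reduce (2) to a finite-dimensional problem. The proofs are in Appendix B.

Fix a nonzero subspace $\mathcal S\subset\mathbb R^d$, called the *anchor*. It contains the directions that vary throughout the training set, and it may be a single line. Other directions vary only over parts of the anchor. Specifically, $X$ is a finite union of pieces
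$$
X_j=\Omega_j+\{s\in F_j:|s|\le\delta\},
$$
where $\Omega_j\subset\mathcal S$ is compact with nonempty interior in $\mathcal S$, $F_j\subset\mathcal S^\perp$ is a subspace, and $\delta>0$. Let $H_k=\{t\in\mathcal S:\ell_k(t)=0\}$. Piece $j$ **sees** unit $k$, written $j\sim k$, if $H_k$ meets the interior of $\Omega_j$.

We call $X$ **anchored** if the $H_k$ are distinct hyperplanes of $\mathcal S$, every unit is seen by some piece, and $\mathcal S+\sum_jF_j=\mathbb R^d$. Put
$$
T_k=\mathcal S+\sum_{j\sim k}F_j .
$$
A **completion** is a matrix $M$ with $P_{T_k}m_k=c_kP_{T_k}w_k$ for all $k$. It defines the network
$$
f_M(x)=\sum_kc_k\big[m_k^\top x/c_k+b_k\big]_+ .
$$
Let $\mathcal M_L$ be the set of completions that minimize $\varphi_L$.

For converse statements we need unseen units to remain switched off. We call $X$ **thin** (at depth $L$) if $\ell_k\le-\delta\varphi_L(M_*)/|c_k|$ on $\Omega_j$ whenever $j\not\sim k$. If each unseen $\ell_k$ is negative on $\Omega_j$, this holds for all small $\delta$.

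**Theorem 3.1.** *Let $X$ be anchored and $L\ge2$. Suppose that $f_M=f_*$ on $X$ for every $M\in\mathcal M_L$; this is automatic if $X$ is thin. Then the solutions of (2) are exactly the networks $f_M$ with $M\in\mathcal M_L$.*

*In particular, depth $L$ extrapolates if $\mathcal M_L=\{M_*\}$. For thin $X$, this condition is also necessary.*

For two layers, $\varphi_2$ separates over rows. No information passes from one unit to another.

**Corollary 3.2.** *If $X$ is anchored and thin, the unique solution of (2) for $L=2$ is $\sum_kc_k[(P_{T_k}w_k)^\top x+b_k]_+$.*

For three layers the rows are coupled. Although $\varphi_3$ is not convex, exact extrapolation is decided by a convex program. Let $a_*$ minimize $|a|^2+2\|D_a^{-1}M_*\|_1$ over positive vectors $a$. We call $W_*=D_{a_*}^{-1}M_*$ the *balanced weight matrix* of the target.

**Theorem 3.3.** *Let $X$ be anchored. Consider the matrices whose $k$th row has the same projection onto $T_k$ as the $k$th row of $W_*$, for every $k$. If $W_*$ is the unique one of least nuclear norm, then depth $3$ extrapolates. For thin $X$, the converse holds.*

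Results on matrix completion therefore become results on extrapolation. A rank-$r$ matrix in $\mathbb R^{K\times d}$ with thin SVD $U\Sigma V^\top$ is *$\mu_0$-incoherent* if the rows of $U$ and $V$ have squared norms at most $\mu_0r/K$ and $\mu_0r/d$, respectively.

**Corollary 3.4.** *Let $W_*$ have rank $r$ and be $\mu_0$-incoherent. Let $X$ be anchored on a coordinate subspace, with one piece having $F=\{0\}$ that sees all units. Suppose each remaining coordinate $j$ has a piece with $F_j=\operatorname{span}(e_j)$, and that the events $j\sim k$ are independent with a common probability of at least*
$$
C\mu_0r\,\frac{\log^2(K+d)}{\min\{K,d\}}.
$$
*Then depth $3$ extrapolates with probability at least $1-C(K+d)^{-c}$. Here $C,c>0$ are absolute constants.*

When $K\asymp d$, each feature thus needs to see only $O(\mu_0r\log^2d)$ units. Every pattern of seen pairs can occur on a thin support. To see this, take the $H_k$ tangent to a circle in a two-dimensional anchor, with the $\ell_k$ negative inside it, and let $\Omega_j$ consist of small discs around the center and chosen points of tangency.

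## 4 Minimal $R_L$ Interpolants of Single-Index Targets

In this section
$$
f_*(x)=\sum_{k=1}^Kc_k[v^\top x-t_k]_+,\qquad t_1<\dots<t_K,
$$
and all $v_j$ are nonzero. After rescaling, we may assume $|v|=1$ and $\sum_k|c_k|=1$. Then $\rho_L(f_*)=1$ for every $L$. Since $\rho_L$ is nondecreasing in $L$, if one depth extrapolates then all greater depths do. The proofs for this section are in Appendix C.

We consider two designs. In both, we assume that every feature sees some unit and that every unit is seen.

**Ray designs.** Features are presented one at a time. Assume $v_j>0$ and $t_1>0$. The data lie on the segments $\{se_j:0\le s\le r_j\}$, and feature $j$ sees unit $k$ if $t_k<v_jr_j$. On each segment, $X$ contains the seen kinks $(t_k/v_j)e_j$ and at least one point in each open interval into which they cut the segment. In particular, $X$ may be finite. There is no anchor, and a competing unit may serve different kinks on different rays.

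**Window designs.** These are anchored supports with $\mathcal S=\operatorname{span}(e_1)$, $F_1=\{0\}$ and $F_j=\operatorname{span}(e_j)$ for $j\ge2$, where piece $1$ sees all units. Thus feature $j\ge2$ varies only while $x_1$ lies in the window $\Omega_j$.

### 4.1 One added linear layer

For a set $J$ of features, let
$$
V(J)=\sum_{j\in J}v_j^2,\qquad S(J)=\sum_{k:\ j\sim k\text{ for some }j\in J}|c_k| .
$$

**Theorem 4.1.** *Consider a ray design or a thin window design.*

1. *Depth $2$ extrapolates if and only if every feature sees every unit.*
2. *Depth $3$ extrapolates if and only if*
$$
V(J)\le S(J)\quad\text{for every set }J\text{ of features}. \tag{H}
$$

*The "if" statements hold without thinness.*

Condition (H) is Hall's condition for transporting the weights $v_j^2$ to the masses $|c_k|$ along seen pairs.

We can also solve the problem when (H) fails. Let $J_1$ be a largest nonempty set that maximizes $V(J)/S(J)$, and let $I_1$ be the set of units it sees. Delete both, and repeat with the remaining features and units. This produces blocks $(J_i,I_i)$, an instance of the principal partition (Fujishige, 1980). Put
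$$
V_i=\sum_{j\in J_i}v_j^2,\qquad S_i=\sum_{k\in I_i}|c_k|,\qquad\kappa_i=V_i/S_i .
$$
There is a single block exactly when (H) holds.

**Theorem 4.2.** *For a ray design or a thin window design, the minimum of (2) for $L=3$ equals*
$$
\sum_iV_i^{1/3}S_i^{2/3}.
$$
*It is attained by $\sum_kc_k[\hat w_k^\top x-t_k]_+$, where*
$$
\hat w_{kj}=v_j\min\big\{1,(\kappa_i/\kappa_{i'})^{2/3}\big\}\qquad(k\in I_i,\ j\in J_{i'}).
$$

So this minimizer either recovers an unseen weight exactly or shrinks it by an explicit positive factor.

### 4.2 More linear layers

Let $L_*$ be the least depth that extrapolates, and let $\eta=\min_{k,j}|c_kv_j|$.

**Theorem 4.3.** *Every window design has $L_*\le3+4\log(10/\eta^2)$. Among thin window designs with $K=d=2$, every integer $L_*\ge2$ occurs, and there are instances with arbitrarily small $\eta$ and $L_*\ge\log_2(1/\eta)$.*

### 4.3 Sampled data

The unique solutions found above are also the limits of interpolants of random samples.

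**Proposition 4.4.** *Let $X$ be compact, and suppose Theorem 3.1 or 4.1 yields a unique solution $\hat f$ of (2). Draw $x_1,x_2,\dots$ independently from a distribution with support $X$. Let $f_n$ interpolate $f_*$ at $x_1,\dots,x_n$, with $R_L$-cost within $o(1)$ of the infimum. Then, almost surely, $f_n\to\hat f$ uniformly on compact subsets of $\mathbb R^d$.*

## 5 Examples illustrating extrapolation

### 5.1 Eight samples on two rays

Let $f_*(x)=[x_1+x_2-1]_++[x_1+x_2-2]_+$. Sample the first axis at $\frac12,1,\frac32,2,\frac52$ and the second at $\frac12,1,\frac32$. The second feature sees only the first unit. After normalization $V(\{2\})=S(\{2\})=\frac12$, so (H) holds. Every depth $L\ge3$ therefore recovers $f_*$ on the whole plane.

Depth $2$ does not. The interpolant $[x_1+x_2-1]_++[x_1-2]_+$ costs at most $1+\sqrt2$, while $R_2(f_*)=2\sqrt2$.

### 5.2 From trivial error to zero error

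Let $\Lambda(\tau)=[1-|\tau|]_+$, a combination of three units. On $\mathbb R^{N+1}$, with coordinates $(t,s_1,\dots,s_N)$, take
$$
f_*=\sum_{l=1}^N\Lambda(t+s_1+\dots+s_N-4l+2).
$$
Let $X$ be the union of the $N$ rectangles on which $t\in[4l-4,4l]$, $|s_l|\le1$, and the other coordinates vanish. Let the test distribution be uniform on the bounding box $[0,4N]\times[-1,1]^N$.

**Proposition 5.1.** *For every $L\ge3$, the unique solution of (2) has zero test error. For $L=2$, the unique solution is*
$$
f_2=\sum_{l=1}^N\Lambda(t+s_l-4l+2).
$$
*As $N\to\infty$, its mean squared test error is at least $5/48-o(1)$. The constant $1/4$ has error $5/48+o(1)$.*

See Appendix D for the proof. By Proposition 4.4, further samples from $X$ do not repair the two-layer network.

### 5.3 Alignment in the wrong direction

Theorem 4.3 does not extend to rays. Take $v=(1,1)/\sqrt2$, $(t_1,t_2)=(1,2)$ and $(c_1,c_2)=(0.1,0.9)$, and let the second ray see only the first unit. With $y=(x_1-x_2/2)/\sqrt2$, the network
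$$
0.1[y-1]_++0.9[y-2]_++0.1[-2y-1]_+
$$
interpolates. It has rank one, so its $\rho_L$-cost is at most $1.2\sqrt{5/8}<1$ at every depth, and no depth extrapolates. This network sends the two rays to opposite half-lines, as in §5.2 of Ongie and Willett (2022). Alignment alone therefore does not imply correct extrapolation.

## 6 Discussion

On the supports studied here, a two-layer network learns the effect of a feature separately for each unit. A linear layer transfers what is learned at one unit to the others. With one added layer this transfer is governed by the nuclear norm, and for single-index targets Hall's condition describes its exact reach.

Our results have three limits. They concern global minimizers with noiseless labels, and they do not show that gradient descent finds these minimizers. They cover anchored supports and orthogonal rays, and §5.3 shows that the geometry of the support matters. Finally, for $L\ge4$ we have an exact reduction and the worst-case order of the critical depth, but no closed-form counterpart of (H).

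## A Proofs of Results in Section 2

### A.1 Proof of Lemma 2.1

For $L=2$, rescaling each unit shows that $R_2(f)$ is the infimum with $A=I$. Other matrices do no better, because $|A^\top u|\le\|A\|_\infty|u|$.

For $L\ge3$, put $A=W_{L-2}\cdots W_1$ and let $u_i$ be the rows of $W_{L-1}$. The least value of $\sum_{l\le L-2}\|W_l\|_2^2$ over factorizations of $A$ is $(L-2)\|A\|_p^p$ (Shang et al., 2020, Corollary 3). Optimal rescaling of the units turns $|a|^2+\|W_{L-1}\|_2^2$ into $2P$, where $P=\sum_i|a_i||u_i|$. We may also replace $(A,u_i)$ by $(sA,u_i/s)$. By the weighted AM–GM inequality, the minimum over $s>0$ of the resulting cost is $(\|A\|_pP)^{2/L}$. The polar decomposition lets us take $A$ square. ∎

Normalizing $\|A\|_p=1$ shows that the minimum defining $\varphi_L$ is attained and that $\varphi_L$ has compact sublevel sets. In particular, $\mathcal M_L$ is nonempty.

### A.2 Limits of networks

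We prove all lower bounds and uniqueness statements in a larger class. Let $\psi(z,b)=[z+b]_+-[b]_+$, extended continuously by $\psi(z,\infty)=z$ and $\psi(z,-\infty)=0$. A *generalized network* is
$$
f(x)=c_0+\int\psi(u^\top Ax,b)\,d\mu(u,b),
$$
where $\mu$ is a finite signed measure on $\{|u|=1\}\times[-\infty,\infty]$. Its *cost* is $\|A\|_p\|\mu\|$, where $\|\mu\|$ is the total variation.

**Lemma A.1.** *Let $f_n$ be finite networks whose values at some fixed point are bounded, with $\limsup\rho_L(f_n)\le B$. Then a subsequence converges, uniformly on compact sets, to a generalized network of cost at most $B$.*

*Proof.* By Lemma 2.1, choose representations with $\|A_n\|_p=1$ and $\limsup\|\mu_n\|\le B$. The $f_n$ are uniformly Lipschitz, so the constants $f_n(0)$ are bounded. Pass to a subsequence along which these constants and the $A_n$ converge, and the $\mu_n$ converge weak-$*$. The claim follows because the parameter space is compact and $\psi$ is jointly continuous. ∎

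Taking a constant sequence, every finite network $f$ has a generalized representation of cost at most $\rho_L(f)$.

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 3.1

Let $f$, given by $(A,\mu)$, be a generalized network that equals $f_*$ on $X$.

*Step 1: gradient jumps.* Let $\vartheta$ be the Heaviside function with $\vartheta(0)=\frac12$, and put
$$
Gf(x)=\int\vartheta(u^\top Ax+b)\,A^\top u\,d\mu .
$$
By dominated convergence,
$$
y^\top Gf(x)=\lim_{\tau\downarrow0}\frac{f(x+\tau y)-f(x-\tau y)}{2\tau}.
$$
Hence, at interior points of $\Omega_j$, the vectors $Gf$ and $Gf_*$ have the same projection onto $\mathcal S+F_j$.

Let $\nu_k=P_{\mathcal S}w_k\ne0$. For $q\in H_k$, dominated convergence also gives
$$
\lim_{\tau\downarrow0}\big(Gf(q+\tau\nu_k)-Gf(q-\tau\nu_k)\big)
=\int_{\{u^\top Aq+b=0\}}\operatorname{sgn}(u^\top A\nu_k)\,A^\top u\,d\mu. \tag{3}
$$

*Step 2: extracting a completion.* Let $E_k$ be the set of $(u,b)$ for which the zero set of $t\mapsto u^\top At+b$ on $\mathcal S$ is exactly $H_k$. These sets are disjoint. Define
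$$
u_k=\int_{E_k}\operatorname{sgn}(u^\top A\nu_k)\,u\,d\mu,\qquad m_k=A^\top u_k .
$$
If $(u,b)\notin E_k$ and $u^\top A\nu_k\ne0$, the corresponding zero set meets $H_k$ in a null subset of $H_k$. When $\dim\mathcal S=1$, this intersection is empty. By Fubini's theorem, (3) equals $m_k$ for almost every $q\in H_k$. For $f_*$, the same jump is $c_kw_k$ almost everywhere.

If $j\sim k$, we may choose such a point $q$ in the interior of $\Omega_j$. Step 1 then gives $m_k-c_kw_k\perp\mathcal S+F_j$. So $M$ is a completion, and
$$
\|A\|_p\|\mu\|\ \ge\ \|A\|_p\sum_k|u_k|\ \ge\ \varphi_L(M). \tag{4}
$$
On the other hand, $\rho_L(f_{M'})\le\varphi_L(M')$ for every completion $M'$. By hypothesis, each $f_{M'}$ with $M'\in\mathcal M_L$ interpolates. It is therefore a solution of (2).

*Step 3: the equality case.* Suppose $f$ has minimal cost. Then $M\in\mathcal M_L$, and both inequalities in (4) are equalities. Hence $\mu$ is concentrated on $\bigcup_kE_k$, and $u=\pm u_k/|u_k|$ almost everywhere on $E_k$. Here $u_k\ne0$ because $P_{\mathcal S}m_k=c_k\nu_k$.

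For such $(u,b)$, the affine function $u^\top Ax+b$ is a multiple of $m_k^\top x/c_k+b_k$, since their gradients are parallel and both vanish on $H_k$. Using $[-z]_+=[z]_+-z$, we obtain
$$
f(x)=\sum_k\gamma_k\big[m_k^\top x/c_k+b_k\big]_++\text{an affine function}.
$$
The jump (3) equals $m_k$, so $\gamma_k=c_k$. Thus $f-f_M$ is affine. It vanishes on $X$, whose affine span is $\mathbb R^d$, so $f=f_M$. The jumps also show that different completions give different functions.

*Step 4: thin supports.* Let $M$ be any completion with $\varphi_L(M)\le\varphi_L(M_*)$. By (1), $|m_k|\le\varphi_L(M_*)$. If $j\sim k$, the $k$th units of $f_M$ and $f_*$ agree on $X_j$. If $j\not\sim k$ and $x=t+s\in X_j$, then
$$
m_k^\top x/c_k+b_k\le\ell_k(t)+\delta\varphi_L(M_*)/|c_k|\le0 .
$$
The same bound applies to $M_*$, so both units vanish on $X_j$. Hence $f_M=f_*$ on $X$. ∎

Corollary 3.2 follows because $c_kP_{T_k}w_k$ is the unique shortest admissible $k$th row.

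### B.2 Proof of Theorem 3.3

For a matrix $M$ with nonzero rows,
$$
3\varphi_3(M)^{2/3}=\min_{a>0}\ \big(|a|^2+2\|D_a^{-1}M\|_1\big). \tag{5}
$$
Indeed, by scaling, the left side is the minimum of $\|A\|_2^2+2\sum_k|u_k|$ over factorizations of $M$. Now use $2|u_k|=\min_{a_k>0}(a_k^2+|u_k|^2/a_k^2)$ and $2\|W\|_1=\min_{W=BA}(\|B\|_2^2+\|A\|_2^2)$.

Let $W_*=U\Sigma V^\top$ be a thin SVD. Rescaling rows preserves the rank, so $\|D_a^{-1}M_*\|_1$ is differentiable in $a$. Its $k$th partial derivative at $a_*$ is $-(U\Sigma U^\top)_{kk}/a_{*k}$. Stationarity in (5) gives
$$
a_{*k}^2=(U\Sigma U^\top)_{kk},\qquad \varphi_3(M_*)^{2/3}=|a_*|^2=\|W_*\|_1 .
$$

Suppose $W_*$ is the unique nuclear norm minimizer. By the optimality condition for a convex function on an affine space, the nuclear norm has a subgradient $Q$ at $W_*$ whose rows satisfy $q_k\in T_k$. Every such subgradient has $\|Q\|_\infty\le1$ and $QV=U$. Thus $QW_*^\top=U\Sigma U^\top$, and every completion $M$ satisfies $q_k^\top m_k=a_{*k}^3$. For all $a>0$,
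$$
|a|^2+2\|D_a^{-1}M\|_1\ \ge\ \sum_k\Big(a_k^2+\frac{2a_{*k}^3}{a_k}\Big)\ \ge\ 3|a_*|^2 .
$$
Equality requires $a=a_*$ and $\|D_{a_*}^{-1}M\|_1=\|W_*\|_1$, hence $M=M_*$. So $\mathcal M_3=\{M_*\}$.

Conversely, suppose an admissible $W\ne W_*$ has $\|W\|_1\le\|W_*\|_1$. By (5), the completion $D_{a_*}W$ costs no more than $M_*$, so $\mathcal M_3\ne\{M_*\}$. Theorem 3.1 now gives both claims. ∎

### B.3 Proof of Corollary 3.4

Theorem 1 of Chen (2015) states that a $\mu_0$-incoherent matrix of rank $r$, with entries observed independently at the given rate, is the unique completion of least nuclear norm with the given probability. Observing the anchor columns in full preserves uniqueness. Apply Theorem 3.3. ∎

## C Proofs of Results in Section 4

We first prove two lemmas. In both, $f$ is a generalized network, given by $(A,\mu)$, that interpolates a ray or window design.

We use one elementary identity. If $\Lambda$ is the hat function of height one on three nodes, then $\int\Lambda\,dg''$ is the difference between the two chord slopes of $g$ on those nodes.

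**Lemma C.1.** *If $A^\top u$ is a multiple of $v$ almost everywhere and $\int|A^\top u|\,d|\mu|\le1$, then $f=f_*$.*

*Proof.* We have $f(x)=g(v^\top x)$, where the measure $g''$ has total variation at most $1$. Consider the anchor, or a ray that sees all units. The data there provide hat functions $\Lambda_k$ that peak at $t_k$, have supports with disjoint interiors, and satisfy $\int\Lambda_k\,dg''=c_k$.

Since $\sum_k|c_k|=1$, and $\sum_k\Lambda_k<1$ away from the points $t_k$, we get $g''=\sum_kc_k\delta_{t_k}$. So $f-f_*$ is an affine function of $v^\top x$. It vanishes at two distinct values of $v^\top x$, and is therefore zero. ∎

Every feature sees a unit, so $f$ depends on every coordinate and $Ae_j\neq0$. Define
$$
z_j=\frac{|v_j|}{|Ae_j|},\qquad Z_k=\max_{j\sim k}z_j .
$$

**Lemma C.2.** *We have $\|\mu\|\ge\sum_k|c_k|Z_k$. If equality holds and all $z_j$ are equal, then $A=\xi v^\top$ for some vector $\xi$.*

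*Proof for window designs.* Step 2 of §B.1 provides vectors $u_k$ with $\sum_k|u_k|\le\|\mu\|$ and $u_k^\top Ae_j=c_kv_j$ for $j\sim k$. The Cauchy–Schwarz inequality gives $|u_k|\ge|c_k|Z_k$.

In the equality case, $u_k$ is parallel to $Ae_j$ whenever $j\sim k$. Feature $1$ sees every unit, so all columns of $A$ are parallel. Comparing $u_k^\top Ae_j$ with $u_k^\top Ae_1$ gives $A=\xi v^\top$.

*Proof for ray designs.* Parametrize ray $j$ by $x=(\tau/v_j)e_j$. A unit with finite $b$ and $b\,u^\top Ae_j<0$ has a kink at
$$
\tau_j=\frac{v_j|b|}{|u^\top Ae_j|},
$$
where its slope changes by $|b|/\tau_j$. All other units are affine for $\tau\ge0$, and for them we set $\tau_j=\infty$. The integrals below run over $0<|b|<\infty$. By Cauchy–Schwarz,
$$
1/\tau_j\le1/(z_j|b|). \tag{6}
$$

Choose one data point in each open interval into which the seen kinks cut segment $j$. For $j\sim k$, let $\Lambda_{kj}$ be the hat function that peaks at $t_k$ and vanishes at the two adjacent chosen points. Interpolation gives
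$$
c_k=\int\Lambda_{kj}(\tau_j)\frac{|b|}{\tau_j}\,d\mu . \tag{7}
$$
A feature that sees unit $k$ also sees units $1,\dots,k$. So for $j\sim k$,
$$
B_k:=\sum_{l\le k}t_l|c_l|\ \le\ \int\chi_{kj}(\tau_j)\,|b|\,d|\mu|,
\qquad
\chi_{kj}(\tau)=\frac1\tau\sum_{l\le k}t_l\Lambda_{lj}(\tau). \tag{8}
$$

Let $\operatorname{ramp}(y;\alpha,\beta)$ be $(y-\alpha)/(\beta-\alpha)$ clipped to $[0,1]$, and put $t_{K+1}=\infty$. We claim that
$$
\chi_{kj}(\tau)\le\operatorname{ramp}(1/\tau;\,1/t_{k+1},\,1/t_k). \tag{9}
$$
For $\tau\le t_k$, this holds because the hats do not overlap and $t_l\Lambda_{lj}(\tau)\le\tau$. For $\tau>t_k$, it is equivalent to $\Lambda_{kj}(\tau)\le[t_{k+1}-\tau]_+/(t_{k+1}-t_k)$, with the right side read as $1$ if $k=K$. This holds because the hat ends before $t_{k+1}$. The support of $\Lambda_{1j}$ is a compact subset of $(0,t_2)$. So for $k=1$, equality in (9) with a positive value forces $\tau=t_1$.

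Put $\theta_k=Z_k/t_k$ and $\theta_{K+1}=0$. The $Z_k$ are nonincreasing, so the $\theta_k$ are strictly decreasing. Choose $j\sim k$ with $z_j=Z_k$. From (6), (9) and $\theta_{k+1}\le Z_k/t_{k+1}$, we get
$$
\chi_{kj}(\tau_j)\le\operatorname{ramp}(1/|b|;\,\theta_{k+1},\,\theta_k). \tag{10}
$$
Multiply (8) by $\theta_k-\theta_{k+1}$ and sum over $k$. The weighted ramps add up to $\min\{1/|b|,\theta_1\}$, so
$$
\sum_k|c_k|Z_k=\sum_k(\theta_k-\theta_{k+1})B_k
\le\int\min\{1/|b|,\theta_1\}\,|b|\,d|\mu|\le\|\mu\| .
$$

Now suppose equality holds and all $z_j$ equal $z$. Then $1/|b|\le\theta_1=z/t_1$ almost everywhere. For $k=1$ we may choose any $j$, so (10) with $k=1$ is an equality almost everywhere for every $j$. Since $B_1>0$, some unit $(u,b)$ satisfies all these relations with a positive value in (10).

For this unit, $\tau_j=t_1$ for every $j$. Then $1/t_1\le1/(z|b|)\le1/t_1$, so (6) is an equality and every $Ae_j$ is parallel to $u$. It follows that $Ae_j=-(bv_j/t_1)u$ for all $j$. ∎

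### C.1 Proof of Theorem 4.2

*The blocks.* After each deletion, every remaining feature sees a remaining unit. Otherwise it could have been added to the deleted set, increasing the ratio. Also $\kappa_1>\kappa_2>\cdots$, since otherwise $J_i\cup J_{i+1}$ would be a larger set with at least the same ratio. Finally, if $j\in J_{i'}$ sees $k\in I_i$, then $i\le i'$.

*Lower bound.* Rescale a generalized interpolant so that $\|A\|_2^2=\|\mu\|$. Its cost raised to the power $2/3$ is then $(\|A\|_2^2+2\|\mu\|)/3$.

By the choice of $J_i$, every $J\subset J_i$ sees units of $I_i$ with total mass at least $V(J)/\kappa_i$. Apply this to $J=\{j\in J_i:z_j>y\}$ and integrate over $y>0$. This gives
$$
\sum_{k\in I_i}|c_k|Z_k\ge\kappa_i^{-1}\sum_{j\in J_i}v_j^2z_j .
$$
Lemma C.2 and the AM–GM inequality now yield
$$
\frac{\|A\|_2^2+2\|\mu\|}3
\ \ge\ \sum_i\sum_{j\in J_i}\frac{v_j^2}{3}\Big(\frac1{z_j^2}+\frac{2z_j}{\kappa_i}\Big)
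\ \ge\ \sum_iV_i\kappa_i^{-2/3}=\sum_iV_i^{1/3}S_i^{2/3}. \tag{11}
$$
Equality requires equality in Lemma C.2 and $z_j=\kappa_i^{1/3}$ on $J_i$.

*Construction.* The kernel $e^{-|s-t|}$ is positive definite, and there are at most $d$ blocks. So there are unit vectors $\xi_i\in\mathbb R^d$ with
$$
\xi_i^\top\xi_{i'}=\exp\big(-\tfrac13|\log\kappa_i-\log\kappa_{i'}|\big).
$$
For $j\in J_{i'}$ and $k\in I_i$, set
$$
Ae_j=v_j\kappa_{i'}^{-1/3}\xi_{i'},\qquad u_k=c_k\kappa_i^{1/3}\xi_i .
$$
Then $A^\top u_k=c_k\hat w_k$, and
$$
\|A\|_2^2=\sum_k|u_k|=\sum_iV_i^{1/3}S_i^{2/3}\le1,
$$
where the last step is Hölder's inequality. Thus the stated network has $R_3$-cost at most the bound in (11).

It remains to check interpolation. For seen pairs, $\hat w_{kj}=v_j$. In a ray design $0<\hat w_{kj}\le v_j$, so unseen units stay off. In a thin window design, Step 4 of §B.1 applies. ∎

### C.2 Proof of Theorem 4.1

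*Depth 3.* If (H) holds, there is one block and $\kappa_1=1$. A generalized interpolant of cost at most $1$ then gives equality in (11). By Lemma C.2, $A=\xi v^\top$, and by Lemma C.1, $f=f_*$. This argument does not use thinness.

If (H) fails, there are at least two distinct ratios $\kappa_i$, so Hölder's inequality is strict. Theorem 4.2 then provides an interpolant cheaper than $f_*$.

*Depth 2.* If some pair is unseen, replace the corresponding weight of the target by zero. The network still interpolates, as at the end of §C.1, and its cost is smaller.

Suppose all pairs are seen. For a window design, $M_*$ is the only completion, and Theorem 3.1 applies. For a ray design, normalize $\|A\|_\infty=1$ and write $w=A^\top u$. Take absolute values in (7), multiply by $v_j^2$, and sum over $k$ and $j$:
$$
1\le\int\sum_jv_j|w_j|\,\mathbf 1\{bw_j<0\}\,d|\mu|\le\|\mu\| .
$$
If $\|\mu\|\le1$, equality forces $w=\pm v$ almost everywhere. Lemma C.1 gives $f=f_*$. ∎

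### C.3 Proof of Theorem 4.3

We may assume $d\ge2$. Let $L\ge4$, so that $p\le1$. Consider a completion with rows $m_k=A^\top u_k$, where
$$
\|A\|_\infty=1,\qquad\|A\|_p\sum_k|u_k|\le1 . \tag{12}
$$
Let $\sigma$ be the second singular value of $A$.

*Step 1: either $M=M_*$ or $\sigma>\eta^2/10$.* Suppose $\sigma\le\eta^2/10$. Let $\xi$ be a top left singular vector of $A$, and put
$$
\alpha=A^\top\xi,\qquad\beta_k=\xi^\top u_k,\qquad\zeta=\max_k|u_k-\beta_k\xi|\le1 .
$$
Then $|\alpha|=1$ and $|M_{kj}-\beta_k\alpha_j|\le\sigma\zeta$. So on seen pairs, $\beta_k\alpha_j$ equals $c_kv_j$ up to a relative error of at most $y=\sigma\zeta/\eta\le1/10$.

For an arbitrary pair $(k,j)$, choose a unit $k'$ seen by $j$. The pairs $(k,1)$, $(k',1)$ and $(k',j)$ are seen, and
$$
\beta_k\alpha_j=\frac{(\beta_k\alpha_1)(\beta_{k'}\alpha_j)}{\beta_{k'}\alpha_1}.
$$
If $\sigma=0$, this identity gives $M=M_*$. In general it gives $|\beta_k\alpha_j|\ge(1-3y)|c_kv_j|$. Squaring and summing over $j$ yields $|\beta_k|\ge(1-3y)|c_k|$.

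Since $|u_k|\le1$, we have $|u_k|\ge|\beta_k|+\frac12|u_k-\beta_k\xi|^2$. Therefore
$$
\sum_k|u_k|\ \ge\ 1-\frac{3\sigma\zeta}\eta+\frac{\zeta^2}2\ \ge\ 1-\frac{9\sigma^2}{2\eta^2}\ \ge\ 1-\frac\sigma2 .
$$
Also $\|A\|_p\ge1+\sigma$. If $\sigma>0$, then $(1+\sigma)(1-\sigma/2)>1$, which contradicts (12).

*Step 2: the upper bound.* Put $h=\log(10/\eta^2)$ and let $L\ge2+4h$, so that $1/p\ge2h$. If $\sigma>\eta^2/10$, then
$$
\|A\|_p\ge(1+\sigma^p)^{1/p}\ge(1+e^{-1/2})^{2h}>e^{h/2}>1/\eta .
$$
The first column is fully seen, so $\sum_k|u_k|\ge\sum_k|c_kv_1|\ge\eta$. This contradicts (12). Hence $\mathcal M_L=\{M_*\}$, and depth $L$ extrapolates.

*Step 3: the lower bound.* For $\varepsilon\in(0,1)$, take
$$
v=(\varepsilon,\sqrt{1-\varepsilon^2}),\qquad(c_1,c_2)=(\varepsilon,1-\varepsilon),\qquad(t_1,t_2)=(1,2).
$$
Let $\Omega_1=[0,3/\varepsilon]$, $\Omega_2=[0,3/(2\varepsilon)]$ and $\delta=(1-\varepsilon)/2$. Feature $2$ sees only unit $1$, and the design is thin at every depth.

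Filling the unseen entry with zero and taking $A=I$ gives cost at most $2^{(L-2)/2}\cdot2\varepsilon$. So depth $L$ fails whenever $2^{L/2}\varepsilon<1$. For $\varepsilon\le\frac12$ we have $\eta=\varepsilon^2$, and hence $L_*\ge\log_2(1/\eta)$.

*Step 4: every depth occurs.* A design in which all pairs are seen has $L_*=2$. In the family of Step 3, condition (H) reads $1-\varepsilon^2\le\varepsilon$, so $L_*=3$ for $\varepsilon$ near $1$.

For $L\ge3$, let $\mathcal U_L$ be the set of $\varepsilon$ for which $\mathcal M_L=\{M_*\}$, and let $\mathcal E_L$ be the set for which $M_*\in\mathcal M_L$. Every other completion has rank two, so strictness in (1) gives
$$
\mathcal U_L\subset\mathcal E_L\subset\mathcal U_{L+1}.
$$

The set $\mathcal E_L$ is closed in $(0,1)$. Indeed, a completion of cost less than $1$ has an invertible factor $A$. Keeping $A$ and the unseen entry fixed gives cost less than $1$ for nearby $\varepsilon$.

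The set $\mathcal U_{L+1}$ is open. To see this, let $\varepsilon_n\notin\mathcal U_{L+1}$ converge to $\varepsilon\in(0,1)$. By Step 1, there are factorizations satisfying (12) at depth $L+1$ whose second singular values stay bounded away from zero. A subsequential limit gives a completion $M$ for $\varepsilon$ that satisfies (12) with $\|A\|_p>1$. Then $\varphi_2(M)\le\sum_k|u_k|<1$, so $M\ne M_*$ and $\varepsilon\notin\mathcal U_{L+1}$.

If $\mathcal U_L=\mathcal U_{L+1}$, this set would be both open and closed in $(0,1)$. It contains points near $1$ and omits points near $0$, which is impossible. So some $\varepsilon$ has $L_*=L+1$. ∎

### C.4 Proof of Proposition 4.4

Almost surely the samples are dense in $X$. Since $\hat f$ interpolates every sample, $\limsup\rho_L(f_n)\le\rho_L(\hat f)$. By Lemma A.1, every subsequence has a further subsequence that converges, uniformly on compact sets, to a generalized network of cost at most $\rho_L(\hat f)$. The limit equals $f_*$ on a dense subset of $X$, hence on $X$. The uniqueness proofs above cover generalized networks, so the limit is $\hat f$. ∎

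## D Proofs of Results in Section 5

### D.1 Proof of Proposition 5.1

This is a window design with anchor coordinate $t$, in which $s_l$ sees exactly the three units of the $l$th tent. After normalization, a set $J$ that omits the anchor has $V(J)=|J|/(N+1)$ and $S(J)=|J|/N$. A set containing the anchor has $S(J)=1$. So (H) holds, and every depth $L\ge3$ extrapolates.

For $L=2$, the unique optimal completion fills the unseen entries with zeros, and its network is $f_2$. On the $l$th rectangle, only the $l$th term of $f_2$ or of $f_*$ can be nonzero, and these two terms agree. By Theorem 3.1, $f_2$ is the unique solution.

On the test box, let $l$ be the index with $t\in[4l-4,4l]$. Again only the $l$th term of $f_2$ can be nonzero, so $f_2$ is a function of $(t,s_l)$. Its mean squared error is therefore at least $\mathbb E\operatorname{Var}(f_*\mid t,s_l)$.

Given $(t,s_l)$, the variable $Y=\sum_{i\ne l}s_i$ is a sum of $N-1$ independent uniform variables on $[-1,1]$. Its residue modulo $4$ converges in law to the uniform distribution, since its nonconstant Fourier coefficients tend to zero. Also $\mathbb E|Y|\le\sqrt N$, so $t+s_l+Y\in[0,4N]$ with probability tending to one.

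On that event $f_*=g(t+s_l+Y)$, where $g$ is the $4$-periodic train of tents. The function $g$ is bounded and Lipschitz, with mean $1/4$ and mean square $1/6$ over a period. Hence both $\mathbb E\operatorname{Var}(f_*\mid t,s_l)$ and $\mathbb E(f_*-\frac14)^2$ converge to $\frac16-\frac1{16}=\frac5{48}$. ∎
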